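# The Pointwise Price of Positive Semi-definiteness in Spectral Density Estimation of Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flat-top estimators of the spectral density kernel are higher-order accurate at every pair of points, and they can be made positive semi-definite at no cost in Hilbert–Schmidt norm. We ask whether they can be made positive semi-definite at no cost in pointwise accuracy. They cannot. Every positive semi-definite estimator, however nonlinear, has worst-case pointwise mean square error of order at least $T^{-4/5}$. This holds even for Gaussian moving averages, where flat-top estimators attain $T^{-1}$. When positivity is required only on a grid of $d\ge T^{1+\epsilon}$ points, we find the exact minimax rate in three standard models. For moving averages it is $\min\{\sqrt{\log d}/T,\,T^{-4/5}\}$. The rates are attained by a window with a short flat top and a long Parzen tail, followed by a projection in the maximum norm.

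**Keywords:** Functional time series; spectral density kernel; flat-top kernel; positive semi-definite estimation; minimax rate.

## 1. Introduction

The second-order dynamics of a stationary sequence of curves $\{X_t(\tau);\tau\in[0,1]\}_{t\in\mathbb Z}$ are described by its spectral density kernel
$$f_\omega(\tau,\sigma)=\frac1{2\pi}\sum_{u\in\mathbb Z}e^{-\mathrm i\omega u}r_u(\tau,\sigma),\qquad r_u(\tau,\sigma)=\operatorname{cov}(X_{t+u}(\tau),X_t(\sigma)).$$
Panaretos and Tavakoli (2013) estimate it by smoothing the periodogram with nonnegative weights. Such estimators are positive semi-definite, but their mean square error cannot in general decay faster than $T^{-4/5}$; see, e.g., Andrews (1991). The flat-top windows of Politis and Romano (1995) remove this barrier by allowing negative weights.

Positivity is usually restored by replacing negative eigenvalues with zero. Politis (2011) showed that this preserves the rate for matrices of fixed size; see also Jentsch and Politis (2015) and McElroy and Politis (2022). Zhu and Politis (2018) brought flat-top estimation to functional time series and observed that the correction never increases the Hilbert–Schmidt error. Minimax rates in that norm are given by Kartsioukas, Stoev and Hsing (2023). Mendes and Lopes (2023) and Li, Qiao, Wu and Dette (2025) bound the largest entrywise error of high-dimensional spectral estimators. That error is at most doubled by a projection onto the positive semi-definite cone in the maximum norm, as in Zhao, Roeder and Liu (2014) and Datta and Zou (2017).

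In each of these norms positivity is free, because the target lies in the cone. However, the flat-top estimator has a further property: its mean square error is small at *each* pair $(\tau,\sigma)$, however rough the curves are. This matters, for instance, when $f_0(\tau,\tau)$ supplies a standard error for the mean curve at $\tau$. The projection argument does not show that this property can be kept. Nor does the classical barrier exclude it, since that barrier concerns only estimators that are quadratic in the data.

In this paper we show that the property cannot be kept, and we determine how much is lost. For whole curves, the $T^{-4/5}$ barrier applies to all positive semi-definite estimators. On a grid, the loss is a power of the logarithm of the grid size until that barrier is reached, and the power depends on the model. We know of no earlier lower bound that separates arbitrary positive semi-definite spectral estimators from unrestricted ones.

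Several devices in the proofs are borrowed. Hiding one weak signal among many coordinates is standard in minimax testing (Ingster and Suslina, 2003). Testing a Gram matrix against a noise operator on randomly sampled points is in the spirit of Feige and Schechtman (2002). Randomly signed Hadamard transforms are used as in Ailon and Chazelle (2009). The upper bound for linear processes uses the decomposition of Beveridge and Nelson (1981); see Phillips and Solo (1992).

Section 2 defines the models and states the rates. Section 3 constructs estimators that attain them. Section 4 treats eigenvalue clipping and pairwise corrections. The proofs are in the Appendix, Section 5.

## 2. Pointwise accuracy of spectral density kernel estimation

We observe $X_0,\dots,X_{T-1}$ from a stationary, mean-zero Gaussian sequence of continuous real curves. The frequency $\omega\in[0,\pi]$ is fixed. For $p>2$ and an integer $q\ge1$, consider three classes.

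**Class $\mathcal C_p$.** For all $\tau,\sigma$, $\ \sum_u(1+|u|)^p|r_u(\tau,\sigma)|\le1$.

**Class $\mathcal L_p$.** For independent sequences $\varepsilon_t$ of i.i.d. standard normal variables and square-summable real vectors $a_u(\tau)$,
$$X_t(\tau)=\sum_{u\in\mathbb Z}a_u(\tau)^\top\varepsilon_{t-u},\qquad \sup_\tau\sum_u(1+|u|)^p\|a_u(\tau)\|\le1 .$$

**Class $\mathcal M_q$.** The same representation holds with $a_u=0$ unless $0\le u\le q$, and with the bound replaced by $\sup_\tau\sum_u\|a_u(\tau)\|\le1$.

The first condition is the pointwise form of condition $C(p,2)$ in Zhu and Politis (2018). We have $\mathcal L_p\subset\mathcal C_p$, and $\mathcal M_q$ is contained in a constant multiple of $\mathcal L_p$.

For $\Gamma\subset[0,1]$, define the pointwise mean square error
$$\operatorname{PMSE}_\Gamma(\hat f)=\sup_{\tau,\sigma\in\Gamma}\ \mathbb E\,|\hat f(\tau,\sigma)-f_\omega(\tau,\sigma)|^2 .$$
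The supremum is outside the expectation. Let
$$R(\mathcal P,\Gamma)=\inf_{\hat f}\sup_{\mathcal P}\operatorname{PMSE}_\Gamma(\hat f),$$
where $\hat f$ ranges over all measurable functions of the observed curves. Define $R^+(\mathcal P,\Gamma)$ in the same way, but require $\hat f$ to be Hermitian positive semi-definite on every finite subset of $\Gamma$.

If $\Gamma$ has $d\ge3$ points, we write $\ell=\log d$. Bounds are asserted for all sufficiently large $T$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p,q,\omega$ and the number $\epsilon>0$ below.

Without the constraint, the size of $\Gamma$ plays no role. By Proposition 3.1(a), flat-top estimators give, for every $\Gamma$,
$$R(\mathcal L_p,\Gamma)\le R(\mathcal C_p,\Gamma)\lesssim T^{-2p/(2p+1)},\qquad R(\mathcal M_q,\Gamma)\lesssim T^{-1}.\tag{1}$$

**Theorem 2.1.** *If $\Gamma$ has $d\ge T^{1+\epsilon}$ points, then*
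$$R^+(\mathcal C_p,\Gamma)\asymp\min\Big\{\Big(\frac{\log d}{T}\Big)^{2p/(2p+1)},\ T^{-4/5}\Big\}.$$

*Proof.* See Appendix.

The first term is the usual bound for the *largest* squared error among the $d^2$ entries of a flat-top estimator. Below $T^{-4/5}$, a positive semi-definite estimator can therefore guarantee no more at a single pair than it can guarantee at all pairs simultaneously. For linear processes the price is smaller.

**Theorem 2.2.** *Let $\Gamma$ have $d\ge T^{1+\epsilon}$ points. Let $q\ge2$, or $q\ge1$ if $\omega\in\{0,\pi\}$. Then*
$$R^+(\mathcal M_q,\Gamma)\asymp\min\Big\{\frac{\sqrt{\log d}}{T},\ T^{-4/5}\Big\},$$
$$R^+(\mathcal L_p,\Gamma)\asymp\min\Big\{\frac{\sqrt{\log d}}{T}+\frac{(\log d)^{\frac15-\frac1{2p+1}}}{T^{2p/(2p+1)}},\ T^{-4/5}\Big\}.$$

*Proof.* See Appendix.

A positive semi-definite kernel is positive semi-definite on every grid. Moreover, the Parzen estimator attains $T^{-4/5}$ on all of $[0,1]^2$ (Section 3.2). This gives the following answer for whole curves.

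**Corollary 2.3.** *For each class $\mathcal P$ in Theorems 2.1 and 2.2, $\ R^+(\mathcal P,[0,1])\asymp T^{-4/5}$.*

**Remark 2.1.** The curves used in the lower bounds are infinitely differentiable, but they have no common modulus of continuity. Some roughness is necessary. If the curves are regular enough that the uniform and pointwise errors of a flat-top estimator have the same order, then projection in the maximum norm preserves that order.

**Remark 2.2.** The upper bounds hold for every $d\ge3$. For $d<T^{1+\epsilon}$, the loss relative to (1) is thus at most a power of $\log T$; we do not determine it in that range. The lower bounds apply to any larger class, Gaussian or not. The upper bounds use Gaussianity and knowledge of $p$ or $q$.

## 3. Optimal estimates and flat-top window choice

### 3.1 The estimates

Let $\lambda_P$ be Parzen's window. It equals $1-6x^2+6|x|^3$ for $|x|\le\frac12$, equals $2(1-|x|)^3$ for $\frac12\le|x|\le1$, and vanishes elsewhere. It is Lipschitz and positive definite, and $0\le1-\lambda_P(x)\le6x^2$. For integers $0\le M\le m$ with $1\le m<T$, put
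$$\kappa(u)=\begin{cases}1,&|u|\le M,\\ \lambda_P(u/m),&|u|>M,\end{cases}$$
and define
$$\hat f_{M,m}(\tau,\sigma)=\frac1{2\pi T}\sum_{s,t=0}^{T-1}\kappa(s-t)e^{-\mathrm i\omega(s-t)}X_s(\tau)X_t(\sigma).$$
The choice $M=0$ gives the Parzen estimator, which is positive semi-definite.

For finite $\Gamma$, let $|A|_\Gamma=\max_{\tau,\sigma\in\Gamma}|A(\tau,\sigma)|$. Let $\tilde f_{M,m}$ be a positive semi-definite matrix $A$ that minimizes $|A-\hat f_{M,m}|_\Gamma$, with ties broken by least Hilbert–Schmidt norm. Finding it is a convex problem.

**Proposition 3.1.** *Put $b=m^{-2}(1+M)^{2-p}$ for the classes $\mathcal C_p$ and $\mathcal L_p$. For $\mathcal M_q$, assume $M\ge q$ and put $b=0$.*

*(a) On each class, and for every $\Gamma$, $\ \operatorname{PMSE}_\Gamma(\hat f_{M,m})\lesssim b^2+m/T$.*

*(b) On $\mathcal C_p$, if $\ell m^2\le T$, then $\operatorname{PMSE}_\Gamma(\tilde f_{M,m})\lesssim b^2+\ell m/T$.*

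*(c) On $\mathcal L_p$ and $\mathcal M_q$, if $\ell m^2\le T$, then*
$$\operatorname{PMSE}_\Gamma(\tilde f_{M,m})\lesssim b^2+\frac mT+\frac{\ell}{mT}+\frac{\ell M^5}{m^4T}.$$

*Proof.* See Appendix.

In (c), both terms containing $\ell$ decrease with $m$. A longer tail adds variance, but it brings the estimator closer to the cone, so the projection moves it less.

### 3.2 Bandwidth choice

The Parzen estimator with $m=\lceil T^{1/5}\rceil$ has error $O(T^{-4/5})$ on $\mathcal C_p$ by (a), and hence on all three classes. This gives the upper bounds of Section 2 when $\ell>T^{2/5}$. For $\ell\le T^{2/5}$, put $M_*=\lceil(T/\ell)^{1/(2p+1)}\rceil$ and choose as follows.

| Class | $M$ | $m$ | Resulting bound |
|---|---|---|---|
| $\mathcal C_p$ | $M_*$ | $M_*$ | $\ell M_*/T$ |
| $\mathcal L_p$ | $M_*$ | $\lceil\max\{\ell^{1/2},\ell^{1/5}M_*\}\rceil$ | $m/T$ |
| $\mathcal M_q$ | $q$ | $q+\lceil\ell^{1/2}\rceil$ | $m/T$ |

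In each row $m\lesssim T^{1/5}$, so $\ell m^2\le T$. The last column follows from Proposition 3.1 and the inequality $M_*^{-2p}\le\ell M_*/T$. These are the upper bounds in Theorems 2.1 and 2.2.

## 4. Other positive semi-definite corrections

We first consider the estimator of Zhu and Politis (2018). It smooths the periodogram at the nonzero Fourier frequencies with the weight function
$$W^{(T)}(x)=B_T^{-1}\sum_{j\in\mathbb Z}\Lambda\big((x+2\pi j)/B_T\big),$$
where $\Lambda$ is a flat-top kernel. It then sets the negative eigenvalues of the resulting operator to zero. In pointwise risk this estimator is not even uniformly consistent.

**Proposition 4.1.** *Let $\Lambda$ be a continuous flat-top kernel with $\Lambda(x)=O(x^{-2})$, and let $B_T\to0$ and $B_TT\to\infty$. The kernel $\hat f^{\,\rm clip}$ of the clipped operator satisfies*
$$\liminf_{T\to\infty}\ \sup_{\mathcal M_q}\ \operatorname{PMSE}_{[0,1]}(\hat f^{\,\rm clip})\ \ge\ \Big(\frac1{2\pi}\int\max(-\Lambda,0)\Big)^2>0 .$$

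*Proof.* See Appendix.

Zhu and Politis (2018) also suggest choosing a data-dependent bandwidth separately for each pair $(\tau,\sigma)$. The resulting estimator is *pairwise*: it has the form $\Psi_T(X(\tau),X(\sigma))$, where $X(\tau)=(X_t(\tau))_{0\le t<T}$. For estimators of this form, regularity of the curves does not help.

**Corollary 4.2.** *A pairwise estimator that is positive semi-definite on $[0,1]$ for every sample has worst-case PMSE at least $cT^{-4/5}$ over those processes in $\mathcal M_2$ whose curves are straight lines.*

*Proof.* The error at $(\tau,\sigma)$ depends only on the law of the bivariate series $(X_t(\tau),X_t(\sigma))$. The process of lines $x\mapsto(1-x)X_t(\tau)+xX_t(\sigma)$ belongs to $\mathcal M_2$ whenever $X$ does, and it has this bivariate law at $(0,1)$. Now apply Corollary 2.3. ∎

## 5. Appendix: Proofs

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

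### 5.1 Proof of Proposition 3.1

Let $\xi,\xi'$ be complex random vectors obtained from one real standard Gaussian sequence by linear maps of norm at most $C$. The Hanson–Wright inequality (see Rudelson and Vershynin, 2013) gives, for any matrix $K$ and any $\nu\ge2$,
$$\|\xi^\top K\bar\xi'-\mathbb E\,\xi^\top K\bar\xi'\|_{L^\nu}\lesssim\sqrt\nu\,\|K\|_2+\nu\|K\|.\tag{2}$$
Taking $\nu=2\ell$ shows that the largest modulus of $d^2$ such centered forms has $L^2$ norm at most
$$C\big(\sqrt\ell\,\|K\|_2+\ell\|K\|\big).\tag{3}$$

The bias of $\hat f_{M,m}(\tau,\sigma)$ is at most
$$6m^{-2}\sum_{|u|>M}u^2|r_u(\tau,\sigma)|+T^{-1}\sum_u|u|\,|r_u(\tau,\sigma)|\lesssim b+T^{-1}.$$
The matrix defining $\hat f_{M,m}$ has Hilbert–Schmidt norm $O(\sqrt{m/T})$ and operator norm $O(m/T)$. The covariance matrix of $X(\tau)$ has bounded norm. Thus (2) gives (a). Since $f_\omega$ is positive semi-definite,
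$$|\tilde f_{M,m}-f_\omega|_\Gamma\le2|\hat f_{M,m}-f_\omega|_\Gamma,$$
and (3) gives (b).

For (c), we exhibit an unobservable positive semi-definite matrix that is closer to $\hat f_{M,m}$. Suppressing $\tau$, put
$$\xi_t=e^{-\mathrm i\omega t}\varepsilon_t,\quad a'_u=e^{-\mathrm i\omega u}a_u,\quad X'_t=e^{-\mathrm i\omega t}X_t=\sum_u a_u'^\top\xi_{t-u},\quad Y_t=\Big(\sum_u a'_u\Big)^{\!\top}\xi_t .$$
Let $c_k=-\sum_{u>k}a'_u$ for $k\ge0$ and $c_k=\sum_{u\le k}a'_u$ for $k<0$, and let $Z_t=\sum_kc_k^\top\xi_{t-k}$. Then
$$X'_t-Y_t=Z_t-Z_{t-1},\qquad \sum_k\|c_k\|\le\sum_u|u|\,\|a_u\|\le C.$$
In vector form, $X'-Y=DZ$, where $D$ is the $T\times(T+1)$ differencing matrix.

Let $K=(\lambda_P((s-t)/m))_{s,t}$ and
$$G(\tau,\sigma)=(2\pi T)^{-1}Y(\tau)^\top K\,\overline{Y(\sigma)} .$$
This kernel is positive semi-definite. The $Y_t$ are independent over $t$ with covariance kernel $2\pi f_\omega$, so $\mathbb EG=f_\omega$. Moreover,
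$$2\pi T(\hat f_{0,m}-G)(\tau,\sigma)=Z(\tau)^\top D^\top K\,\overline{X'(\sigma)}+Y(\tau)^\top KD\,\overline{Z(\sigma)} .$$
The first and last rows of $D^\top K$ have norm $O(\sqrt m)$. The other rows form a band matrix of width $O(m)$ with entries $O(1/m)$. Hence
$$\|D^\top K\|_2^2\lesssim T/m+m,\qquad\|D^\top K\|\lesssim\sqrt m .$$
By (3) and $\ell m^2\le T$, the maximum norm of the centered part of $\hat f_{0,m}-G$ has mean square $O(\ell/(mT))$.

The window of $\hat f_{M,m}-\hat f_{0,m}$ is supported on $|u|\le M$ and bounded by $6M^2/m^2$. For its centered part, (3) therefore gives the bound $O(\ell M^5/(m^4T))$. Finally, the mean of $\hat f_{M,m}-G$ is the bias bounded above. Altogether,
$$\mathbb E|\hat f_{M,m}-G|_\Gamma^2\lesssim b^2+T^{-2}+\frac{\ell}{mT}+\frac{\ell M^5}{m^4T}.$$
Since $|\tilde f_{M,m}-\hat f_{M,m}|_\Gamma\le|G-\hat f_{M,m}|_\Gamma$, part (c) follows from (a). ∎

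### 5.2 Lemmas for the lower bounds

A vector series $(X_{t,a})$ with at most $d$ coordinates defines curves
$$X_t(\tau)=\sum_aX_{t,a}\,e_a(\tau).\tag{4}$$
Here the $e_a$ are smooth functions with values in $[0,1]$ and disjoint supports, and $e_a=1$ at the $a$th grid point. The class conditions pass from the coordinates to the curves, so it suffices to construct vector series. By rescaling, we may also replace the bound $1$ in the class definitions by any constant.

Write $S=2\pi f_\omega$. Fix a positive semi-definite estimator $\hat S$ whose entries have root mean square error at most $\delta$ throughout the class. Represent $\hat S$ as the Gram matrix of random vectors in $\mathbb C^d$, for instance the rows of $\hat S^{1/2}$. We call these vectors the *features* of the coordinates.

In the next two lemmas, $N\ge2$, and $x_1,\dots,x_N\in\mathbb R^T$ and $z_1,\dots,z_N\in\mathbb R^{T'}$ are independent standard Gaussian vectors under a law $P$. Let $\phi=(\phi_i)_{i\le N}$ and $\psi=(\psi_j)_{j\le N}$ be families of random vectors in $\mathbb C^d$, which may depend on all these variables. Put
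$$[\phi]=\Big\{\mathbb E\Big(\frac1N\sum_i\|\phi_i\|^2\Big)^2\Big\}^{1/4}.$$
This is a norm. It is unchanged when an orthogonal matrix $O$ acts by $(O\phi)_i=\sum_lO_{il}\phi_l$.

**Lemma 5.1.** *Let $H(x,z)$ be a real function in $L^\nu(P)$, where $\nu\ge2$. Let $\|H\|_{\rm op}$ be its norm as an integral operator between the Gaussian $L^2$ spaces. Then*
$$\Big|\frac1{N^2}\sum_{i,j}\mathbb E\,\langle\phi_i,\psi_j\rangle H(x_i,z_j)\Big|\le\Big(2\|H\|_{\rm op}+C\sqrt{\log N}\,N^{\frac1\nu-\frac12}\|H\|_{L^\nu}\Big)[\phi][\psi].$$

*Proof.* Rudelson (1999) shows that, for fixed vectors $\xi_1,\dots,\xi_N\in\mathbb R^N$ and independent random signs,
$$\mathbb E\Big\|\sum_i\pm\,\xi_i\otimes\xi_i\Big\|\le C\sqrt{\log N}\,\max_i\|\xi_i\|\,\Big\|\sum_i\xi_i\otimes\xi_i\Big\|^{1/2}.$$
Passing to the span extends this to any real Hilbert space. For i.i.d. random vectors, symmetrization and the Cauchy–Schwarz inequality then give
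$$\mathbb E\Big\|\sum_i\xi_i\otimes\xi_i\Big\|\le2N\|\mathbb E\,\xi_1\otimes\xi_1\|+C\log N\ \mathbb E\max_i\|\xi_i\|^2.\tag{5}$$

Let $\mathsf H=(H(x_i,z_j))_{i,j}$. Apply (5) to its rows $\xi_i$, conditionally on the $z_j$. Their conditional second moment matrix is the Gram matrix of the functions $\zeta_j=H(\cdot,z_j)\in L^2$, so its norm is $\|\sum_j\zeta_j\otimes\zeta_j\|$. Apply (5) again to the $\zeta_j$. We have
$$\|\mathbb E\,\zeta_1\otimes\zeta_1\|=\|H\|_{\rm op}^2,\quad \mathbb E\max_j\|\zeta_j\|^2\le N^{2/\nu}\|H\|_{L^\nu}^2,\quad \mathbb E\max_i\|\xi_i\|^2\le N^{1+2/\nu}\|H\|_{L^\nu}^2 .$$
Hence
$$\mathbb E\|\mathsf H\|^2\le4N^2\|H\|_{\rm op}^2+CN^{1+2/\nu}\log N\,\|H\|_{L^\nu}^2 .$$
It remains to apply Hölder's inequality, with exponents $2,4,4$, to
$$\Big|\sum_{i,j}\mathsf H_{ij}\langle\phi_i,\psi_j\rangle\Big|\le\|\mathsf H\|\Big(\sum_i\|\phi_i\|^2\Big)^{1/2}\Big(\sum_j\|\psi_j\|^2\Big)^{1/2}.\qquad∎$$

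Let $\rho$ be a real $T\times T'$ matrix with $\|\rho\|<1$. Consider the Gaussian law of $(x,z)$ with standard marginals and $\mathbb Exz^\top=\rho$, and let $L_\rho(x,z)$ be its density relative to independence. Let $P_{ij}$ have density $L_\rho(x_i,z_j)$ relative to $P$, and put
$$\mathcal B_\rho(\phi,\psi)=\frac1{N^2}\sum_{i,j}\mathbb E\,\langle\phi_i,\psi_j\rangle\,x_i^\top\rho z_j .$$
All unmarked expectations are under $P$.

**Lemma 5.2.** *Let $\nu\ge2$, and suppose that*
$$\|\rho\|\le1/(2\nu),\qquad\|\rho\|_2^2\le\nu^{-2}\log N.\tag{6}$$
*Then the following hold with $\eta=C_\nu N^{3/\nu-1/2}$.*

*(i) $|\mathcal B_\rho(\phi,\psi)|\le(2\|\rho\|+\eta)[\phi][\psi]$.*

*(ii) Suppose that, for all $i,j$, the mean of $\langle\phi_i,\psi_j\rangle$ is within $\delta$ of $0$ under $P$ and within $\delta$ of $\theta$ under $P_{ij}$. Then*
$$|\mathcal B_\rho(\phi,\psi)-\theta|\le2\delta+(2\|\rho\|^2+\eta)[\phi][\psi].$$

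*Proof.* The kernel $x^\top\rho z$ has operator norm $\|\rho\|$. By (2) and (6), its $L^\nu$ norm is at most $C\sqrt{\log N}$. Lemma 5.1 gives (i).

Let $\rho_a$ be the singular values of $\rho$. In the corresponding coordinates, Mehler's formula reads
$$L_\rho(x,z)=\prod_a\sum_{k\ge0}\rho_a^k\,\mathrm h_k(x_a)\mathrm h_k(z_a),$$
where the $\mathrm h_k$ are the orthonormal Hermite polynomials. Thus $H=L_\rho-1-x^\top\rho z$ has $\|H\|_{\rm op}\le\|\rho\|^2$. A Gaussian integral gives
$$\mathbb EL_\rho^\nu=\prod_a(1-\rho_a^2)^{-(\nu-1)/2}\big(1-(\nu-1)^2\rho_a^2\big)^{-1/2}\le\exp(\nu^2\|\rho\|_2^2)\le N,$$
so $\|H\|_{L^\nu}\le C_\nu N^{1/\nu}$. By hypothesis, $\mathbb E\,\langle\phi_i,\psi_j\rangle(L_\rho(x_i,z_j)-1)$ is within $2\delta$ of $\theta$. Average over $i,j$ and apply Lemma 5.1 to $H$. ∎

From now on, let $\epsilon'=\epsilon/(1+\epsilon)$ and $\nu=12/\epsilon'$. For $d\ge T^{1+\epsilon}$ and $N\le d$, we then have
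$$d/T\ge d^{\epsilon'},\qquad\eta\le Cd^{\epsilon'/4}N^{-1/2}.\tag{7}$$

### 5.3 Proof of Theorem 2.1

Only the lower bound remains. We pass a vector white noise through a long delay line, rotating it at every step. The rotations make all long-lag covariances small entry by entry, so the process stays in the class. Positivity nevertheless ties together the features along the whole line. A single entry of the estimator must then respond to many lags, which forces a large variance.

**Lemma 5.3.** *Let $N=2^n\ge2$ and $m\ge1$. There are orthogonal $N\times N$ matrices $U_1,\dots,U_m$ with two nonzero entries in each row, both of modulus $2^{-1/2}$, such that every entry of every product $U_{k+u}\cdots U_{k+1}$ has modulus at most*
$$\max\Big\{2^{-u/2},\ 3\sqrt{\log(mN)/N}\Big\}.$$

*Proof.* Index the coordinates by $\{0,1\}^n$. Let $W_k$ apply the matrix $2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to digit $k\bmod n$. Put $U_k=W_k\Sigma_k$, where the $\Sigma_k$ are diagonal matrices of independent random signs.

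If $u\le n$, each digit is acted on at most once, so every entry of the product is $0$ or $\pm2^{-u/2}$. If $u>n$, the product equals $F\Sigma_{k+u-n+1}O$, where $F$ has entries $\pm N^{-1/2}$, $O$ is orthogonal, and both are independent of the middle factor. By Hoeffding's inequality, an entry exceeds $x$ in modulus with probability at most $2e^{-Nx^2/2}$. A union bound over at most $m^2N^2$ entries shows that suitable signs exist. ∎

**Parameters.** The two terms in the theorem coincide at $\ell=T^{(p-2)/(5p)}$. By passing to a subgrid, we may assume that $\ell$ is at most this value. Put
$$M=\Big\lceil\Big(\frac{\nu^2T}{\epsilon'\ell}\Big)^{1/(2p+1)}\Big\rceil,\qquad h=M^{-p},\qquad m=\lceil Th^2\rceil .$$
Then $h^2\asymp(\ell/T)^{2p/(2p+1)}\lesssim T^{-4/5}$, and we must show that $\delta\gtrsim h$. Note that $m\asymp\ell M$ and $m\lesssim T^{1/5}$.

Let $N$ be the largest power of two not exceeding $d/(m+2)$. By (7),
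$$Nh^2\ge d^{\epsilon'}/3,\qquad\log N\ge\epsilon'\ell,\qquad\eta=o(h).\tag{8}$$
Since $m^{-2}\gtrsim h$, there is nothing to prove unless
$$\delta\le h/100\qquad\text{and}\qquad m\sqrt\delta\le1/100,\tag{9}$$
which we now assume.

**The reference process.** Let $(x_{i,t})_{i\le N}$ and $\varepsilon_t$ be independent standard white noises in $\mathbb R^N$. Put $O_0=I$, $O_k=U_k\cdots U_1$ and
$$y^k_t=O_k\varepsilon_{t-k},\qquad0\le k\le m.$$
Under $P$, the observed series consists of the $(m+2)N$ coordinates $x_i$ and $y^k_j$.

The coordinates $y^{k+u}_j$ and $y^k_l$ are correlated only at lag $u$, where their covariance is an entry of $U_{k+u}\cdots U_{k+1}$. The numbers $(1+u)^p2^{-u/2}$ are bounded. By (8),
$$(1+m)^p\sqrt{\ell/N}\lesssim\frac{\ell^{p+1/2}}{h\sqrt N}\lesssim\ell^{p+1/2}d^{-\epsilon'/2}\lesssim1 .$$
Lemma 5.3 therefore shows that the process is in the class.

Let $\phi$ be the features of the $x_i$, and let $\psi^k$ be those of the $y^k_j$. The diagonal entries of $S$ for these coordinates equal $1$, so $[\phi]^2,[\psi^k]^2\le1+\delta\le2$.

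On the $y$ coordinates, $S$ is the Gram matrix of the rows of the matrices $e^{-\mathrm i\omega k}O_k$. Now
$$\|\psi^k_j-e^{-\mathrm i\omega}(U_k\psi^{k-1})_j\|^2$$
is a linear combination of entries of $\hat S$ whose coefficients have total modulus $(1+\sqrt2)^2<6$. The same combination of entries of $S$ vanishes. Its $L^2$ norm is therefore at most $6\delta$, which gives $[\psi^k-e^{-\mathrm i\omega}U_k\psi^{k-1}]\le\sqrt{6\delta}$. By the triangle inequality,
$$[\psi^k-e^{-\mathrm i\omega k}O_k\psi^0]\le m\sqrt{6\delta},\qquad0\le k\le m.\tag{10}$$

**The alternatives.** Let $g_u=hM^{-1}\cos(\omega u)$ for $0\le u<M$, and $g_u=0$ otherwise. Write $g(\alpha)=\sum_ug_ue^{-\mathrm i\alpha u}$. Then $|g|\le h$ and $\sum_u(1+|u|)^p|g_u|\le1$. For large $M$ we also have $\operatorname{Re}g(\omega)\ge h/3$.

Given $k,i,j$, replace the single coordinate $x_i$ by
$$x_{i,t}=\sum_ug_u\,y^k_{j,t-u}+\varepsilon'_t,$$
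where $\varepsilon'$ is an independent Gaussian series with spectral density $(1-|g|^2)/(2\pi)$. This coordinate is still a standard white noise. The new process is in the class, because the norm $\sum_u(1+|u|)^p|\cdot|$ is submultiplicative under convolution. Its entry of $S$ for the pair $(x_i,y^k_j)$ is $g(\omega)$.

Write $x_i=(x_{i,t})_{0\le t<T}$ and $z^k_j=((O_k\varepsilon_s)_j)_{-m-M\le s<T}$. For fixed $k$, these vectors are independent standard Gaussians under $P$, and they determine the sample. The replacement changes only the cross-covariance of $x_i$ and $z^k_j$, which becomes $\rho_k=(g_{t-s-k})_{t,s}$. It thus produces the law $P_{ij}$ of Lemma 5.2. Condition (6) holds, since
$$\|\rho_k\|\le h,\qquad\|\rho_k\|_2^2\le Th^2/M\le\nu^{-2}\log N .$$

**The variance.** Form $\mathcal B_{\rho_k}$ with the vectors $z^k_j$. Apply Lemma 5.2(ii) to $\psi^k$, and Lemma 5.2(i) to the difference in (10). By (8) and (9),
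$$|\mathcal B_{\rho_k}(\phi,O_k\psi^0)|\ge\frac h3-2\delta-2(2h^2+\eta)-2(2h+\eta)m\sqrt{6\delta}\ge\frac h5 .$$
Since $z^k=O_kz^0$ and $O_k$ is orthogonal, the rotation cancels:
$$\mathcal B_{\rho_k}(\phi,O_k\psi^0)=\frac1{N^2}\sum_{i,j}\mathbb E\,\langle\phi_i,\psi^0_j\rangle\,x_i^\top\rho_kz^0_j .$$

Let $k$ run over the multiples of $M$ in $[0,m]$; there are at least $m/M$ of them. The corresponding matrices $\rho_k$ have disjoint supports. For fixed $i,j$, the variables $x_i^\top\rho_kz^0_j$ are therefore orthogonal, with second moments at most $Th^2/M$. Also $\mathbb E|\langle\phi_i,\psi^0_j\rangle|^2\le\delta^2$, because this entry of $S$ is zero under $P$. Bessel's inequality for each pair $(i,j)$ and Jensen's inequality for the average give
$$\frac mM\cdot\frac{h^2}{25}\le\delta^2\,\frac{Th^2}{M}.$$
Hence $\delta^2\ge m/(25T)\ge h^2/25$. ∎

### 5.4 Proof of Theorem 2.2

Again only the lower bounds remain. By passing to a subgrid, assume $\ell\le T^{2/5}$. Put $N=\lfloor d/2\rfloor$, and let $\Delta(\alpha)$ be the distance on the circle from $\alpha$ to $\{\omega,-\omega\}$.

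The delay line is not available in the linear classes. We use instead a pair of series whose coherence peaks at $\omega$.

**Lemma 5.4.** *Let $v>0$ and $g$ be continuous, real, even, $2\pi$-periodic functions. Suppose that the bivariate Gaussian series with spectral matrix $\frac1{2\pi}\begin{pmatrix}1&g\\g&v\end{pmatrix}$ satisfies the condition defining the class, $\mathcal L_p$ or $\mathcal M_q$. Put*
$$h=g(\omega),\qquad\chi=g^2/v,\qquad\chi_0=\chi(\omega).$$
*Assume that $T^{-1/2}\le h\le1$ and that, for some $w\in(0,1]$ and a constant $c_1>0$,*
$$\chi(\alpha)\le\frac{\chi_0}{1+c_1\Delta(\alpha)^2/w^2},\qquad\frac T{2\pi}\int_{-\pi}^{\pi}\chi\le\nu^{-2}\log N.\tag{11}$$
*Define*
$$\gamma=\delta/h+\delta/v(\omega)+\sqrt{\chi_0}+d^{-\epsilon'/4}.$$
*There are constants $c_0,c>0$ such that $\gamma\le c_0$ implies $\delta^2\ge c/(Tw\sqrt\gamma)$.*

*Proof.* Under $P$, take $N$ copies $x_i$ of the first component and $N$ copies $y_j$ of the second, all independent. Under $P_{ij}$, give the single pair $(x_i,y_j)$ the stated joint law. All these processes are in the class. Their spectral matrices are real, so we may replace $\hat S$ by its real part, which is still positive semi-definite. Let $\phi_i$ and $\psi_j$ be the resulting real features.

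For an even function $\varphi$, let $\mathsf T(\varphi)$ be the $T\times T$ Toeplitz matrix of its Fourier coefficients. Put
$$z_j=\mathsf T(v)^{-1/2}y_j,\qquad\rho=\mathsf T(g)\mathsf T(v)^{-1/2}.$$
The symbol $\begin{pmatrix}\chi&g\\g&v\end{pmatrix}$ is positive semi-definite. Taking a Schur complement in its block Toeplitz matrix gives $\rho\rho^\top\preceq\mathsf T(\chi)$. Hence $\|\rho\|^2\le\chi_0$, and (6) holds if $c_0$ is small.

We have $[\phi]^2\le1+\delta$, $[\psi]^2\le v(\omega)+\delta$ and $\chi_0\sqrt{v(\omega)}=h\sqrt{\chi_0}$. Moreover $v(\omega)\le C$ and $\delta\le\gamma$. By (7), $\eta/h\lesssim\gamma$ and $\sqrt{T/N}\lesssim\gamma$. Lemma 5.2(ii) therefore yields
$$\mathcal B_\rho(\phi,\psi)\ge h(1-C\gamma).\tag{12}$$

Put
$$\Phi=\frac1N\sum_i\phi_ix_i^\top,\qquad\Psi=\frac1N\sum_j\psi_jz_j^\top,\qquad A=\mathbb E\,\Phi^\top\Phi\succeq0 .$$
The operator norm of an $N\times T$ standard Gaussian matrix has $L^4$ norm at most $\sqrt N+\sqrt T+C$; see Davidson and Szarek (2001). By the Cauchy–Schwarz inequality,
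$$\operatorname{tr}A=\mathbb E\|\Phi\|_2^2\le1+C\gamma,\qquad\mathbb E\|\Psi\|_2^2\le v(\omega)(1+C\gamma).$$
Since $\mathcal B_\rho(\phi,\psi)=\mathbb E\operatorname{tr}(\rho^\top\Phi^\top\Psi)$, we also have
$$\mathcal B_\rho(\phi,\psi)^2\le\operatorname{tr}(A\rho\rho^\top)\,\mathbb E\|\Psi\|_2^2 .$$
Together with (12), these bounds give a constant $C_1\ge1$ such that
$$\operatorname{tr}(A\mathsf T(\chi))\ge\chi_0(1-C_1\gamma),\qquad\operatorname{tr}A\le1+C_1\gamma.\tag{13}$$

These two inequalities force $A$ to concentrate near the peak of $\chi$. Let $\chi_1=\chi_0(1-3C_1\gamma)$ and $Q=\mathsf T((\chi-\chi_1)_+)$, and take $c_0\le1/(6C_1)$. Since $\mathsf T(\chi)\preceq\chi_1I+Q$, (13) implies
$$\operatorname{tr}(AQ)\ge C_1\gamma\chi_0.\tag{14}$$
By (11), the function $(\chi-\chi_1)_+$ is at most $3C_1\gamma\chi_0$ and vanishes outside a set of measure $O(w\sqrt\gamma)$. Parseval's identity gives
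$$\|Q\|_2\lesssim\gamma\chi_0\,(Tw\sqrt\gamma)^{1/2}.\tag{15}$$

On the other hand,
$$\operatorname{tr}(AQ)=\frac1{N^2}\sum_{i,i'}\mathbb E\,\langle\phi_i,\phi_{i'}\rangle\,x_i^\top Qx_{i'} .$$
A term with $i\ne i'$ is at most $\delta\|Q\|_2$, because the corresponding entry of $S$ is zero. A term with $i=i'$ is at most $(1+\delta)\sqrt3\operatorname{tr}Q\le4\sqrt T\|Q\|_2$. Comparison with (14) and (15) gives
$$1\lesssim\big(\delta\sqrt T+T/N\big)(w\sqrt\gamma)^{1/2}.$$
Since $T/N\to0$ and $w\sqrt\gamma\le1$, the lemma follows. ∎

**The term $\sqrt\ell/T$.** Let $v_0(\alpha)=1-\cos(\alpha-\omega)$ if $\omega\in\{0,\pi\}$, and $v_0(\alpha)=(\cos\alpha-\cos\omega)^2$ otherwise. Then $v_0(\omega)=0$, and $v_0\ge c_1\Delta^2$ for some $c_1>0$. For a small constant $c_2\in(0,1)$, take
$$w=\ell^{-1/2},\qquad v=w^2+v_0,\qquad g\equiv h=(c_2\sqrt\ell/T)^{1/2}.$$
Since $\ell\le T^{2/5}$, we have $h\le w^2$.

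The pair can be written as $(x_t,\ hx_t+\varepsilon'_t)$, where $\varepsilon'$ is independent of $x$ and has spectral density $(v-h^2)/(2\pi)\ge0$. By the Fejér–Riesz theorem, $\varepsilon'$ is a moving average with bounded coefficients. Its order is one if $\omega\in\{0,\pi\}$ and two otherwise. The pair is thus admissible for both $\mathcal M_q$ and $\mathcal L_p$.

We have $Th^2\to\infty$ and $T\int\chi\lesssim Th^2/w=c_2\ell$, so the hypotheses of Lemma 5.4 hold for small $c_2$. Also
$$\gamma\le2\delta/h+w+d^{-\epsilon'/4}=2\delta/h+o(1).$$
Either $\delta\ge c_0h/4$, or $\gamma\le c_0$ and the lemma gives $\delta^2\gtrsim1/(Tw)$. In both cases $\delta^2\gtrsim\sqrt\ell/T$.

**The second term for $\mathcal L_p$.** Let $\beta(x)=\exp(-x^2/(1-x^2))$ for $|x|<1$, and $\beta(x)=0$ otherwise. For a small constant $c_2\in(0,1)$, take
$$w=(\ell/T)^{1/(2p+1)},\qquad h=c_2w^p,\qquad v\equiv1,\qquad g(\alpha)=h\,\beta(\Delta(\alpha)/w).$$
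For small $w$, the function $g$ is a sum of one or two translates of $h\beta(\cdot/w)$. Its Fourier coefficients therefore satisfy $|g_u|\lesssim hw(1+w|u|)^{-p-2}$. Hence $\sum_u(1+|u|)^p|g_u|\le\frac12$ if $c_2$ is small. By the binomial series, the same norm of $\sqrt{1-g^2}$ is at most $2$. We obtain an admissible pair by taking a white noise $x$, filtering it by $g$, and adding an independent white noise filtered by $\sqrt{1-g^2}$.

We have $\beta(x)^2\le(1+x^2)^{-1}$ and $Th^2w=c_2^2\ell$. The hypotheses of Lemma 5.4 thus hold for small $c_2$.

Suppose that $\delta^2\le\ell^{1/5}/(Tw)$. Then $\delta/h\lesssim\ell^{-2/5}$. Also $\sqrt{\chi_0}=h\le(\ell/T)^{2/5}\le\ell^{-2/5}$. It follows that $\gamma\lesssim\ell^{-2/5}\to0$, and the lemma gives
$$\delta^2\gtrsim\frac{\ell^{1/5}}{Tw}=\frac{\ell^{\frac15-\frac1{2p+1}}}{T^{2p/(2p+1)}} .$$
If the supposition fails, this bound is immediate. This completes the proof of Theorem 2.2. ∎

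### 5.5 Proof of Proposition 4.1

Before clipping, the estimator is $X(\tau)^\top KX(\sigma)$. Here $K$ is Hermitian, with eigenvalues $0$ and $T^{-1}W^{(T)}(\omega-2\pi s/T)$ for $1\le s<T$. A subscript $+$ will denote the positive part.

In (4), take functions $e_a$ of equal $L^2$ norm and let the coordinates be independent standard white noises. This process belongs to $\mathcal M_q$. Let $\mathsf X$ be the $d\times T$ data matrix, where $d\ge T$. Let $x^\top$ be its first row, and put $G=\mathsf X^\top\mathsf X/d$. The columns of $d^{-1/2}\mathsf XG^{-1/2}$ are orthonormal. The diagonal value of the clipped kernel at the first grid point is therefore
$$\big((\mathsf XK\mathsf X^\top)_+\big)_{11}=x^\top G^{-1/2}\big(G^{1/2}KG^{1/2}\big)_+G^{-1/2}x .$$

Fix $T$ and let $d\to\infty$. Then $G\to I$ almost surely, so this value tends to $x^\top K_+x$. By Fatou's lemma and Jensen's inequality, the worst-case PMSE is at least $(\operatorname{tr}K_+-\frac1{2\pi})^2$.

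On $[-\pi,\pi]$ we have $W^{(T)}(\alpha)=B_T^{-1}\Lambda(\alpha/B_T)+O(B_T)$. Riemann sums of mesh $2\pi/(B_TT)$ then show that
$$\operatorname{tr}K_+\to\frac1{2\pi}\int\max(\Lambda,0)=\frac1{2\pi}+\frac1{2\pi}\int\max(-\Lambda,0).$$
The last integral is positive. Otherwise $\Lambda$ would be a probability density whose characteristic function equals $1$ near the origin, which is impossible. ∎
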